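\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont,stmaryrd}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Mean squared error of the nonparametric tail dependence estimator: \\ every copula, every threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-sample formula is obtained for the mean squared error of the rank-based estimator of the tail dependence coefficient. It is a Gaussian integral, it contains no derivative, and it holds for every copula, dimension, sample size, and threshold $k$. If $b$ is the bias caused by the threshold, the remainder is of order $k^{-3/2}+|b|/k$, times an explicit factor. This factor never exceeds $k^{1/4}$, and it is bounded unless two components are almost perfectly dependent at the threshold. We show that the order of this remainder is optimal. In dimension two, under second-order conditions but still without differentiability, we deduce a data-driven threshold whose mean squared error is asymptotically equal to that of the best deterministic threshold.
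\end{abstract}

\section{Introduction}

Large losses in a portfolio and severe floods often result from several variables being extreme at the same time \citep{Poon,Poulin}. The tail dependence coefficient (TDC) of \cite{Sibuya} and \cite{Joe} measures this risk with one number. Its usual nonparametric estimator counts the observations whose ranks all lie among the $k$ most extreme ones, and divides by $k$. A small threshold $k$ gives a noisy estimate and a large one gives a biased estimate. To settle this conflict by something more than a heuristic, such as the plateau-finding algorithm of \cite{FJS}, one needs to know the mean squared error (MSE) as a function of $k$.

\cite{GN} derive an expression of this MSE for a bivariate copula with continuous partial derivatives, when the sample size $n$ tends to infinity with $k/n$ fixed. They select $k$ by minimizing it, after fitting a parametric copula to the tail. The minimizer satisfies $k/n\to0$, so the expression is then used outside the regime in which it is derived. \cite{GKO} treat multivariate tail coefficients. As \cite{GN} explain, they assume a bound on second derivatives of the copula and compute the bias and the variance of a linear approximation of the estimator.

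Much more is known about convergence in law than about moments. The estimator is asymptotically normal under smoothness conditions \citep{SS,EKS}, and the best attainable rates are given by \cite{DH}. Smoothness fails for common-shock and factor models, for which \cite{BSV} obtain non-Gaussian limits, without a rate. Recently, \cite{BCEV} have proved finite-sample probability bounds for the linearization of the estimator, at points where the tail dependence function has H\"older continuous derivatives. Their error is at best $k^{-1/4}$ times the standard deviation, up to logarithms. Inserted in a second moment, an error of this size leaves a remainder of order $k^{-5/4}$. We know of no result that identifies the MSE of the estimator itself, with a controlled error, simultaneously for all thresholds and all copulas.

We prove such a result in Theorem~\ref{th:main}. It makes no assumption on the copula, it holds in any dimension and for all $1\le k<n$, and its constant depends on the dimension only. When the bias is not larger than $k^{-1/2}$, the remainder is of order $k^{-3/2}$ away from perfect dependence and $k^{-5/4}$ in the worst case. Both orders, and all the intermediate ones, are attained. We avoid the linearization by treating the copula as a probability measure, which reduces the problem to the approximation of orthant probabilities. As consequences, we justify the formula of \cite{GN} uniformly in $k$ for smooth copulas, we find the additional term needed for nonsmooth ones, and we construct a nonparametric selection rule that asymptotically attains the minimal MSE.

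Section 2 fixes the notation. Section 3 contains the formulas for the MSE, and Section 4 applies them to the choice of the threshold. Section 5 discusses the scope of the results. All the proofs are in the appendix.

\section{Tail-dependence coefficient}

We consider a random vector of dimension $d\ge2$ with continuous margins and copula $C$. We regard $C$ both as a probability measure on $[0,1]^d$ and as its distribution function on the whole of $\mathbb R^d$. Since the margins of $C$ are uniform,
\begin{equation}\label{eq:lip}
|C(u)-C(u')|\le |u-u'|_1=\sum_{j=1}^d|u_j-u'_j|.
\end{equation}
Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $\one=(1,\dots,1)$. With the diagonal section $\delta(t)=C(t\one)$, the lower TDC and the bias at level $t$ are
$$\lambda_L=\lim_{t\to0^+}\frac{\delta(t)}{t},\qquad b(t)=\frac{\delta(t)}{t}-\lambda_L.$$
For $d=2$, their counterparts in the upper tail are
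$$\lambda_U=\lim_{t\to1^-}\frac{1-2t+\delta(t)}{1-t},\qquad b_U(t)=\frac{1-2t+\delta(t)}{1-t}-\lambda_U.$$
A statement that involves $\lambda_L$ or $\lambda_U$ presupposes that this limit exists.

\section{Nonparametric estimation of the TDC}

We have $n$ independent observations. Only their ranks are used, so we may suppose that they are vectors $U_i=(U_{i1},\dots,U_{id})$ of law $C$. The empirical copula $\widehat C_n(u)$ is the proportion of observations whose rank in coordinate $j$ is at most $nu_j$ for every $j$, and $\widehat\delta_n(t)=\widehat C_n(t\one)$. For a threshold $k\in\llbracket1,n-1\rrbracket$, we write
$$\alpha_k=\frac kn,\qquad m_k=n\alpha_k(1-\alpha_k)\le k\wedge(n-k).$$
We treat in turn the lower tail, the upper tail, and averages over several thresholds.

\subsection{Lower tail}

The estimator of the lower TDC and its exact MSE are
$$\widehat\lambda_{L,n}(\alpha_k)=\frac{\widehat\delta_n(\alpha_k)}{\alpha_k},\qquad \MSE_n(k)=\E\left[\left(\widehat\lambda_{L,n}(\alpha_k)-\lambda_L\right)^2\right].$$
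Let $B_0(t),B_1(t),\dots,B_d(t)$, for $t\in(0,1)$, be a centered Gaussian family with the same covariances as the indicators $\indic\{U_1\le t\one\},\indic\{U_{11}\le t\},\dots,\indic\{U_{1d}\le t\}$. We set
\begin{equation}\label{eq:Y}
Y_k=C\left(\alpha_k-\frac{B_1(\alpha_k)}{\sqrt n},\dots,\alpha_k-\frac{B_d(\alpha_k)}{\sqrt n}\right)+\frac{B_0(\alpha_k)}{\sqrt n},
\qquad \widetilde{\MSE}_n(k)=\E\left[\left(\frac{Y_k}{\alpha_k}-\lambda_L\right)^2\right].
\end{equation}
The variable $Y_k$ is the Gaussian version of the classical decomposition of the empirical copula \citep{Segers,BSV}, taken before any Taylor expansion. The quantity $\widetilde{\MSE}_n(k)$ is a Gaussian integral in dimension $d+1$, whatever $n$.

Let $r_k$ be the largest absolute correlation between two of the variables $B_1(\alpha_k),\dots,B_d(\alpha_k)$. For $d=2$, it is $|\delta(\alpha_k)-\alpha_k^2|/(\alpha_k(1-\alpha_k))$. The remainder is governed by
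$$\kappa_k=\left(1-r_k+m_k^{-1/2}\right)^{-1/2},\qquad\text{which satisfies}\quad \tfrac12\le\kappa_k\le m_k^{1/4}.$$

\begin{thm}\label{th:main}
There is a constant $c_d$, depending only on $d$, such that for every $d$-variate copula, every $n\ge2$, and all $k,l\in\llbracket1,n-1\rrbracket$,
\begin{align}
\left|\E[\widehat\delta_n(\alpha_k)]-\E[Y_k]\right|&\le c_d\,\frac{\kappa_k}{n},\label{eq:mean}\\
\left|\Cov\left(\widehat\delta_n(\alpha_k),\widehat\delta_n(\alpha_l)\right)-\Cov(Y_k,Y_l)\right|&\le c_d\,\frac{(\kappa_k\vee\kappa_l)\sqrt{m_k\vee m_l}}{n^2},\label{eq:cov}
\end{align}
and
\begin{equation}\label{eq:mse}
\left|\MSE_n(k)-\widetilde{\MSE}_n(k)\right|\le c_d\,\kappa_k\left(\frac1{k^{3/2}}+\frac{|b(\alpha_k)|}{k}\right).
\end{equation}
\end{thm}

Appendix~\ref{sec:proofmain} contains the proof.

The natural scale of the MSE is $1/k+b(\alpha_k)^2$. Relative to this scale, the remainder in~\eqref{eq:mse} is $O(\kappa_k/\sqrt k)$. It is thus $O(k^{-1/4})$ uniformly over all copulas, and $O(k^{-1/2})$ when $r_k$ stays away from~1. The latter holds for small $k/n$ as soon as each pair of components has a lower TDC smaller than~1. The next proposition shows that none of the factors in~\eqref{eq:mse} can be removed.

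\begin{pro}\label{pro:sharp}
Let $d=2$. There are positive constants $c_0$, $\eta_0$, and $k_0$ with the following property. Whenever $k_0\le k\le n/2$, $0\le\eta\le\eta_0$, and $k^{-1/2}\le\beta\le1/4$, there is a copula for which $\kappa_k$ is within a factor 2 of $(\eta+m_k^{-1/2})^{-1/2}$, $b(\alpha_k)\in[\beta/2,3\beta]$, and
$$\left|\MSE_n(k)-\widetilde{\MSE}_n(k)\right|\ge c_0\,\kappa_k\left(\frac1{k^{3/2}}+\frac{|b(\alpha_k)|}{k}\right).$$
\end{pro}

Appendix~\ref{sec:proofsharp} contains the proof.

We now specialize to smooth copulas. If $C$ is differentiable at $\alpha\one$, with partial derivatives $h_1,\dots,h_d$ at this point, we write $\sigma^2(\alpha)=\Var\big(B_0(\alpha)-\sum_jh_jB_j(\alpha)\big)$. For $d=2$, this is the function $\sigma^2$ of \citet[Theorem~1]{GN}.

\begin{pro}\label{pro:smooth}
Let $\alpha=k/n$ and let $C$ be differentiable at the point $\alpha\one$.
\begin{enumerate}
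\item[(i)] Suppose that $k\le n/2$ and that $|C(u)-\delta(\alpha)-\sum_jh_j(u_j-\alpha)|\le K|u-\alpha\one|^2/\alpha$ for $u\in[\alpha/2,3\alpha/2]^d$. Then, with $c'_d$ depending only on $d$,
$$\left|\MSE_n(k)-\frac{\sigma^2(\alpha)}{n\alpha^2}-b(\alpha)^2\right|\le c'_d(\kappa_k+K)\left(\frac1{k^{3/2}}+\frac{|b(\alpha)|}{k}\right).$$
For the bivariate Clayton copula of parameter $\theta>0$, the factor $\kappa_k+K$ can be bounded in terms of $\theta$ alone.
\item[(ii)] If $n\to\infty$ with $\alpha$ fixed, then $n\E[(\widehat\lambda_{L,n}(\alpha)-\delta(\alpha)/\alpha)^2]\to\sigma^2(\alpha)/\alpha^2$. If $C$ is twice differentiable at $\alpha\one$, then moreover
\begin{equation}\label{eq:cross}
n\left(\MSE_n(k)-b(\alpha)^2\right)\to\frac{\sigma^2(\alpha)}{\alpha^2}+\frac{b(\alpha)}{\alpha}\sum_{j,j'=1}^d\partial_j\partial_{j'}C(\alpha\one)\Cov(B_j(\alpha),B_{j'}(\alpha)).
\end{equation}
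\end{enumerate}
\end{pro}

Appendix~\ref{sec:proofsmooth} contains the proof.

Part (i) validates the formula of \cite{GN} at the thresholds where they use it. The first limit in (ii) is the one established in their proof, obtained here from differentiability at a single point. Their Theorem~1 attributes the same limit to $n(\MSE_n(k)-b(\alpha)^2)$, which leaves out the last term of~\eqref{eq:cross}. This term does not always vanish: it equals $-5/32$ for $C(u,v)=uv+uv(1-u)(1-v)$ and $\alpha=1/2$.

\subsection{Upper tail}

For $d=2$, the upper TDC is estimated by $\widehat\lambda_{U,n}(\alpha_k)=(1-2\alpha_k+\widehat\delta_n(\alpha_k))/(1-\alpha_k)$. The number of extreme observations is now $n-k$.

\begin{thm}\label{th:upper}
For every bivariate copula and every $k\in\llbracket1,n-1\rrbracket$,
$$\left|\E\left[\left(\widehat\lambda_{U,n}(\alpha_k)-\lambda_U\right)^2\right]-\E\left[\left(\frac{1-2\alpha_k+Y_k}{1-\alpha_k}-\lambda_U\right)^2\right]\right|\le c_2\,\kappa_k\left(\frac1{(n-k)^{3/2}}+\frac{|b_U(\alpha_k)|}{n-k}\right).$$
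\end{thm}

Appendix~\ref{sec:proofother} contains the proof.

\subsection{Average of estimators}

\citet[Theorem~3]{GN} also average a fixed number of estimators with equal weights. We allow any number of thresholds and any deterministic weights, including the negative ones used for bias reduction \citep{FHM}.

\begin{thm}\label{th:average}
Let $w_1,\dots,w_{n-1}$ be real numbers with sum 1, let $b_w=\sum_kw_kb(\alpha_k)$, and let $\kappa_w=\max\{\kappa_k:w_k\ne0\}$. For every $d$-variate copula,
\begin{multline*}
\left|\E\left[\Big(\sum_kw_k\widehat\lambda_{L,n}(\alpha_k)-\lambda_L\Big)^2\right]-\E\left[\Big(\sum_kw_k\frac{Y_k}{\alpha_k}-\lambda_L\Big)^2\right]\right|\\
\le c_d\,\kappa_w\left(\sum_k\frac{|w_k|}{k}\right)\left(\sum_k\frac{|w_k|}{\sqrt k}+|b_w|\right).
\end{multline*}
\end{thm}

Appendix~\ref{sec:proofother} contains the proof.

\section{Selection of the threshold}

In this section, $d=2$ and we work with the lower tail. The upper tail is obtained by changing the signs of the data. We first put the MSE in closed form, then we estimate its minimizer.

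\subsection{Closed form of the MSE}

We use the following second-order condition.
\begin{itemize}
\item[(A)] The tail copula $\Lambda(x,y)=\lim_{t\to0^+}C(tx,ty)/t$ exists for $x,y>0$, and $0<\lambda_L<1$. The function $b$ does not vanish on some interval $(0,\bar\alpha]$, with $\bar\alpha<1$, and
$$\frac{C(tx,ty)/t-\Lambda(x,y)}{b(t)}\longrightarrow1\qquad\text{as }(t,x,y)\to(0^+,1,1).$$
\end{itemize}
The last limit follows from the usual second-order condition, in which the normalized numerator converges locally uniformly, provided that the limit function is not zero at $(1,1)$.

We do not assume that $C$ or $\Lambda$ is differentiable. The right partial derivatives $\Lambda_1$ and $\Lambda_2$ of $\Lambda$ at $(1,1)$ always exist, and $\gamma=\lambda_L-\Lambda_1-\Lambda_2\ge0$ is the jump of the derivatives across the diagonal. We set
\begin{equation}\label{eq:muv}
\mu=\gamma\sqrt{\frac{1-\lambda_L}{\pi}},\qquad v=(1-\lambda_L)\big(\lambda_L-2\Lambda_1\Lambda_2-\gamma(\Lambda_1+\Lambda_2)\big).
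\end{equation}

\begin{thm}\label{th:tail}
Under (A), we have $v>\mu^2$ and, for every sequence of thresholds with $k\to\infty$ and $k/n\to0$,
$$\MSE_n(k)\sim\frac vk-\frac{2\mu\,b(\alpha_k)}{\sqrt k}+b(\alpha_k)^2.$$
\end{thm}

Appendix~\ref{sec:prooftail} contains the proof.

There is no restriction on the size of $\sqrt k\,b(\alpha_k)$. The middle term comes from the nonzero mean of a non-Gaussian limit of the type found by \cite{BSV}. When $\gamma>0$, it has the same order as the other two terms at the optimal threshold. For example, the Clayton copula satisfies (A) with $\Lambda_1=\Lambda_2=\lambda_L/2$ and $\mu=0$. The mixture $\lambda\min(u_1,u_2)+(1-\lambda)u_1u_2$, with $0<\lambda<1$, satisfies (A) with $b(t)=(1-\lambda)t$, $v=\lambda(1-\lambda)$, and $\mu=\lambda\sqrt{(1-\lambda)/\pi}$.

\subsection{Minimization of the MSE}

Let $k^\star$ be any minimizer of the exact $\MSE_n(k)$ over $1\le k\le\bar\alpha n$. To locate it, we specify how the bias decays.
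\begin{itemize}
\item[(B)] For some $\rho>0$, $b(xt)/(x^\rho b(t))\to1$ as $t\to0^+$, uniformly in $1\le x\le|\ln t|^4$.
\end{itemize}
This holds if $b(t)\sim\beta t^\rho|\ln t|^\eta$ for some $\beta\ne0$ and $\eta\in\mathbb R$. Let $\varsigma$ be the sign of $b$ on $(0,\bar\alpha]$ and let $y^\star$ be the unique positive root of
\begin{equation}\label{eq:root}
2\rho\,y^2-(2\rho-1)\varsigma\mu\,y-v=0.
\end{equation}
We will see that $\sqrt{k^\star}\,|b(k^\star/n)|\to y^\star$.

For the tail index of a single variable, the optimal threshold has been estimated by a sequential method \citep{DK} and by the bootstrap \citep{DHPV}. \cite{Peng98,Peng10} proposes data-driven thresholds for tail dependence functions. We borrow from \cite{DK} the idea of detecting the bias at two high levels and extrapolating downwards, and we combine it with equation~\eqref{eq:root}.
\begin{enumerate}
\item For $1\le k<n/2$, let $D(k)=\sqrt k\,\big(\widehat\lambda_{L,n}(\alpha_{2k})-\widehat\lambda_{L,n}(\alpha_k)\big)$. For $i=1,2$, let $K_i$ be the first $k$ such that $|D(k)|>(\ln n)^i$.
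\item Set $\widehat p=\ln(K_2/K_1)/\ln\ln n$, $\widehat\rho=1/\widehat p-1/2$, and $\widehat\varsigma=\sgn D(K_1)$.
\item With $q=\lfloor\sqrt n\rfloor$ and $q'=\lfloor q/\ln n\rfloor$, estimate $\lambda_L$ by $\widehat\lambda_{L,n}(\alpha_q)$, $\Lambda_1$ by
$$\frac n{q'}\left(\widehat C_n(\alpha_{q+q'},\alpha_q)-\widehat C_n(\alpha_q,\alpha_q)\right),$$
and $\Lambda_2$ symmetrically.
\item Insert these estimates in~\eqref{eq:muv} and~\eqref{eq:root}, call $\widehat y$ the unique positive root, and set
$$\widehat k=\left\lceil\frac{K_1^2}{K_2}\left((2^{\widehat\rho}-1)\,\widehat y\right)^{\widehat p}\right\rceil.$$
\end{enumerate}
If a step is not defined, or if the result is not in $\llbracket1,n-1\rrbracket$, we take $\widehat k=q$. The rule uses only the ranks, and it requires no parametric family of copulas.

\begin{thm}\label{th:oracle}
Under (A) and (B), as $n\to\infty$, we have $\sqrt{k^\star}\,|b(k^\star/n)|\to y^\star$, $\widehat k/k^\star\to1$ almost surely, and
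$$\frac{\E\left[\big(\widehat\lambda_{L,n}(\widehat k/n)-\lambda_L\big)^2\right]}{\min_{1\le k\le\bar\alpha n}\MSE_n(k)}\longrightarrow1.$$
\end{thm}

Appendix~\ref{sec:prooforacle} contains the proof. Both terms of the ratio are exact expectations, and the same sample serves to select the threshold and to estimate the TDC.

\section{Discussion and conclusion}

The MSE of the nonparametric TDC estimator is given, for every copula and every threshold, by the Gaussian integral~\eqref{eq:Y}, up to a remainder whose worst-case order we have determined. Differentiability serves only to simplify this integral into the familiar sum of a variance and a squared bias. Without it, a third term may appear and move the optimal threshold, which can still be estimated at no asymptotic cost.

These results have limits. We have not made the constant $c_d$ explicit. The bound~\eqref{eq:mse} is additive, so it need not be small compared with the MSE when $\lambda_L$ is 0 or 1, cases in which the variance can be much smaller than $1/k$. Finally, Theorem~\ref{th:oracle} is asymptotic and $\widehat\rho$ converges slowly. We make no claim about the performance of $\widehat k$ in small samples, where a numerical comparison with the plateau-finding algorithm and with the plug-in rules of \cite{GN} remains to be done.

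\appendix

\section{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

In Appendices~\ref{sec:proofmain} to~\ref{sec:proofother}, the positive constants $c$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $d$. The $L^2$ norm of a random variable is $\|\cdot\|_2$. We fix $k$ and $l$, and we write $m=m_k\wedge m_l$, $\bar m=m_k\vee m_l$, $\kappa=\kappa_k\vee\kappa_l$, and
$$X_k=n\big(\widehat\delta_n(\alpha_k)-\delta(\alpha_k)\big),\qquad G_k=n\big(Y_k-\delta(\alpha_k)\big).$$
We will prove
\begin{equation}\label{eq:goal}
|\E X_k-\E G_k|\lesssim\kappa_k,\qquad|\E[X_kX_l]-\E[G_kG_l]|\lesssim\kappa\sqrt{\bar m}.
\end{equation}

Let $\nu(u)=\#\{i:U_i\le u\}-nC(u)$ and $\nu_j(t)=\#\{i:U_{ij}\le t\}-nt$. If $nu_j$ is an integer, the observations of rank at most $nu_j$ in coordinate $j$ and those with $U_{ij}\le u_j$ form two nested sets, whose sizes differ by $|\nu_j(u_j)|$. Hence, when $nu$ has integer coordinates,
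\begin{equation}\label{eq:crude}
n|\widehat C_n(u)-C(u)|\le|\nu(u)|+\sum_j|\nu_j(u_j)|.
\end{equation}
Since $\delta(t)\le t$ and $1-\delta(t)\le d(1-t)$, the variance of $\nu(\alpha_k\one)$ is at most $dm_k$. Thus~\eqref{eq:crude} and~\eqref{eq:lip} give
\begin{equation}\label{eq:L2}
\|X_k\|_2+\|G_k\|_2\lesssim\sqrt{m_k}.
\end{equation}
Inequalities~\eqref{eq:mean} and~\eqref{eq:cov} follow from~\eqref{eq:goal} and~\eqref{eq:L2}. So does~\eqref{eq:mse}, because
\begin{equation}\label{eq:diff}
\MSE_n(k)-\widetilde{\MSE}_n(k)=\frac{\E X_k^2-\E G_k^2}{k^2}+2b(\alpha_k)\frac{\E X_k-\E G_k}{k}.
\end{equation}
For the first bound in~\eqref{eq:goal}, we take $l=k$. If $m<16$, both bounds follow from~\eqref{eq:L2}. We thus assume $m\ge16$, so that $16\le k,l\le n-16$.

\subsection{Reduction to order statistics}

We set aside the first two observations. Let $T^k_j$ be the $(k-1)$-th smallest of $U_{3j},\dots,U_{nj}$, and let $T^k=(T^k_1,\dots,T^k_d)$. We have $T^k_j\ge x$ if and only if at most $k-2$ of these values are smaller than $x$. For $x=\alpha_k\pm t\sqrt{m_k}/n$ in $(0,1)$, their number is binomial, with mean within 2 of $k\pm t\sqrt{m_k}$ and variance at most $m_k(1+t)$. Bernstein's inequality gives
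\begin{equation}\label{eq:tailT}
\proba\left(n|T^k_j-\alpha_k|\ge t\sqrt{m_k}\right)\lesssim e^{-ct},\qquad t\ge0.
\end{equation}
Define the random functions
$$g_k(x)=\indic\{x\le T^k\}-\indic\{x\le\alpha_k\one\},\qquad e_k(x)=\indic\{x\le T^{k+1}\}-\indic\{x\le T^k\}.$$
The margins of $C$ are uniform, so $\int|g_k|\,dC\le|T^k-\alpha_k\one|_1$ and $\int e_k\,dC\le|T^{k+1}-T^k|_1$. Each spacing $T^{k+1}_j-T^k_j$ has the law $\mathrm{Beta}(1,n-2)$. Therefore
\begin{equation}\label{eq:ge}
\Big\|\int|g_k|\,dC\Big\|_2\lesssim\frac{\sqrt{m_k}}n,\qquad\Big\|\int e_k\,dC\Big\|_2\lesssim\frac1n.
\end{equation}

Let $D^k_i=\indic\{\text{all the ranks of }U_i\text{ are at most }k\}-\indic\{U_i\le\alpha_k\one\}$ and $S_k=\nu(\alpha_k\one)$, so that $X_k=S_k+\sum_iD_i^k$. For $i\in\{1,2\}$, the rank of $U_{ij}$ is at most $k$ if $U_{ij}<T^k_j$, and it exceeds $k$ if $U_{ij}>T^{k+1}_j$. Hence, almost surely,
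\begin{equation}\label{eq:sandwich}
0\le D^k_i-g_k(U_i)\le e_k(U_i),\qquad i=1,2.
\end{equation}
Put
$$H_k=n\int g_k\,dC,\qquad S'_k=\sum_{i\ge3}\big(\indic\{U_i\le\alpha_k\one\}-\delta(\alpha_k)\big),$$
and note that $|S_k-S_k'|\le2$. We condition on $U_3,\dots,U_n$, and we use~\eqref{eq:ge}, \eqref{eq:sandwich}, and the Cauchy--Schwarz inequality. This gives successively
\begin{align*}
n\E D^k_1&=\E H_k+O(1),\\
n\E|D^k_1D^l_1|\le n\E|D^l_1|&\lesssim\sqrt{m_l},\\
n\E[S_kD^l_1]&=\E[S'_kH_l]+O(\sqrt{\bar m}),\\
n^2\E[D^k_1D^l_2]&=\E[H_kH_l]+O(\sqrt{\bar m}).
\end{align*}
For the last line, $|D_1^kD_2^l-g_k(U_1)g_l(U_2)|$ is at most $e_k(U_1)|g_l(U_2)|+|g_k(U_1)|e_l(U_2)+e_k(U_1)e_l(U_2)$, and the conditional expectation of each product factorizes. Since $|\E[H_kH_l]|\lesssim\bar m\le n$, we can replace $n^2$ by $n(n-1)$ in that line. By exchangeability,
\begin{equation}\label{eq:reduced}
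\E X_k=\E H_k+O(1),\qquad\E[X_kX_l]=\E[S_kS_l+S'_kH_l+S'_lH_k+H_kH_l]+O(\sqrt{\bar m}).
\end{equation}

On the Gaussian side, let $\widetilde T^k_j=\alpha_k-B_j(\alpha_k)/\sqrt n$ and $\widetilde S_k=\sqrt nB_0(\alpha_k)$, and define $\widetilde g_k$ and $\widetilde H_k$ with $\widetilde T^k$ in place of $T^k$. Then $G_k=\widetilde S_k+\widetilde H_k$ and $\E[\widetilde S_k\widetilde S_l]=\E[S_kS_l]$. It remains to compare $\E H_k$, $\E[S'_kH_l]$, and $\E[H_kH_l]$ with their Gaussian counterparts.

\subsection{A coupling}

The following lemma is a quantile coupling in the manner of \cite{KMT}. We need its constant to be independent of the cell probabilities.

\begin{lem}\label{lem:coupling}
Let $p$ be a probability vector with $q$ entries and let $\xi$ be standard Gaussian in $\mathbb R^q$. There is a matrix $R$ with $RR^\top=\mathrm{diag}(p)-pp^\top$ and, for each $N\ge0$, a function $M$ of $\xi$ with the multinomial law of parameters $(N,p)$, such that almost surely
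$$|M-Np-\sqrt NR\xi|\le c(q)(1+|\xi|^2).$$
\end{lem}

\begin{proof}
We start with a binomial law of parameters $N\ge1$ and $p\in(0,1)$, with distribution function $F$ and variance $\sigma^2$. For $x\in[0,N]$, define the continuous increasing function
$$z(x)=\sgn(x-Np)\left(2x\ln\frac x{Np}+2(N-x)\ln\frac{N-x}{N(1-p)}\right)^{1/2}.$$
\cite{ZS} prove that $\Phi(z(i))\le F(i)$ for the integers $1\le i\le N-1$, where $\Phi$ is the standard normal distribution function. By Taylor's formula, $x-Np=\tau z(x)$, where $\tau=\sqrt{Ns(1-s)}$ for some $s$ between $p$ and $x/N$. We have $|\tau^2-\sigma^2|\le|x-Np|=\tau|z(x)|$, so $|\tau-\sigma|\le|z(x)|$. Therefore $x\le y(z(x))$, where $y(z)=Np+\sigma z+z^2$. The function $y$ is nonnegative, because $Np\ge\sigma^2$.

Let $M=F^{-1}(\Phi(\xi))$, with $\xi$ standard normal. We claim that $M\le1+y(\xi)$. This is clear if $M\le1$. If $\xi>z(N)$, then $M\le N\le y(z(N))\le y(\xi)$. In the remaining case, $z(M-1)<\xi\le z(N)$, so $\xi=z(x)$ for some $x>M-1$, and $M-1<y(\xi)$. Applying the claim also to $N-M$ and $-\xi$, we get
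$$|M-Np-\sigma\xi|\le1+\xi^2.$$

We now argue by induction on $q$. The case $q=1$ is trivial, and cells of probability zero can be discarded. Construct $M_1$ from $\xi_1$ as above. Construct the other counts $M'$ from $\xi'=(\xi_2,\dots,\xi_q)$ by the induction hypothesis, with $N'=N-M_1$ trials and probabilities $p'=(p_2,\dots,p_q)/(1-p_1)$. Then $|M'-N'p'-\sqrt{N'}R'\xi'|\le c(q-1)(1+|\xi'|^2)$, where $R'$ has norm at most 1. Let $N''=N(1-p_1)$ and $w=|\sqrt{N'}-\sqrt{N''}|$. We have
$$w\max(w,\sqrt{N''})\le|N'-N''|\le\sqrt{N''}|\xi_1|+1+\xi_1^2,$$
so $w\le|\xi_1|+\sqrt{1+\xi_1^2}$. The required bound follows with
$$R\xi=\left(\sqrt{p_1(1-p_1)}\,\xi_1,\ -\sqrt{p_1(1-p_1)}\,\xi_1p'+\sqrt{1-p_1}\,R'\xi'\right),$$
whose covariance matrix is $\mathrm{diag}(p)-pp^\top$.
\end{proof}

\subsection{Orthant probabilities}

We use the index set $\mathcal A=\llbracket1,d\rrbracket\times\{1,2\}$. The index $a=(j,1)$ refers to coordinate $j$ and threshold $k$, and $a=(j,2)$ to coordinate $j$ and threshold $l$. These two halves of $\mathcal A$ are kept distinct even if $k=l$. We write $j_a$, $k_a$, $\alpha_a$, $m_a$, $T_a$, and $\widetilde T_a$ for the corresponding objects, and $r_{aa'}$ for the correlation of $\widetilde T_a$ and $\widetilde T_{a'}$.

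Fix $x\in(0,1)^{\mathcal A}$ and a nonempty set $J\subset\mathcal A$, and put
$$z_a=\frac{n(x_a-\alpha_a)}{\sqrt{m_a}},\qquad\zeta=1+\max_{a\in J}|z_a|.$$
Let $\mathcal O_a=[z_a,\infty)$ if $z_a>0$ and $\mathcal O_a=(-\infty,z_a)$ otherwise. Every point of $\mathcal O_a$ has absolute value at least $|z_a|$. Let $A_J$ be the event that $n(T_a-\alpha_a)/\sqrt{m_a}\in\mathcal O_a$ for all $a\in J$, and define $\widetilde A_J$ in the same way with $\widetilde T_a$. Finally, for $|s|<1$, set
$$Q_s(z,z')=\frac{z^2-2szz'+z'^2}{1-s^2},\qquad\psi_s=\frac{e^{-Q_s/4}}{\sqrt{1-s^2}},\qquad I_{aa'}=\int_{-1}^1\frac{\psi_s(z_a,z_{a'})\,ds}{(1+\sqrt m\,|s-r_{aa'}|)^2}.$$

\begin{lem}\label{lem:orthant}
With the sum running over the pairs of distinct elements of $J$,
$$\big|\proba(A_J)-\proba(\widetilde A_J)\big|+\frac{\big|\E[S'_k\indic_{A_J}]-\E[\widetilde S_k\indic_{\widetilde A_J}]\big|}{\sqrt{m_k}}\lesssim\frac1{\zeta^4}\left(\frac1{\sqrt m}+\sum I_{aa'}\right).$$
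\end{lem}

\begin{proof}
By~\eqref{eq:tailT}, its Gaussian analogue, and the Cauchy--Schwarz inequality, the left side is $O(\zeta^{-6})$. This suffices if $\zeta\ge m^{1/4}$, so we assume $\zeta<m^{1/4}$. Then $s_a=\sqrt{nx_a(1-x_a)}$ satisfies
\begin{equation}\label{eq:sa}
|s_a^2/m_a-1|\le\zeta/\sqrt m\le1/2,\qquad a\in J.
\end{equation}

\emph{From counts to Gaussian variables.} Let $M_a=\#\{i\ge3:U_{ij_a}<x_a\}$. The event $A_J$ depends only on these counts. We apply Lemma~\ref{lem:coupling} to the cells generated by the sets $\{u\le\alpha_k\one\}$ and $\{u_{j_a}<x_a\}$, $a\in J$. With $\omega=1+|\xi|^2$, we can thus realize the counts in such a way that
$$S'_k=\sqrt{m_k}\,V_0+O(\omega),\qquad M_a=nx_a-s_aV_a+O(\omega).$$
Here $(\sqrt{m_k}V_0,(-s_aV_a)_{a\in J})$ is linear in $\xi$, and its covariance matrix is $n$ times that of the indicators of these sets. The replacement of $n-2$ by $n$ is absorbed in $O(\omega)$. Each $V_a$ is standard normal and $\Var V_0\le d$.

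Put $V'_a=z_a+(k_a-2-M_a)/s_a$. Then $T_a\ge x_a$ if and only if $V'_a\ge z_a$, so that $A_J=\{V'_a\in\mathcal O_a,\ a\in J\}$. By~\eqref{eq:sa},
$$|V'_a-V_a|\lesssim(\zeta^2+\omega)/\sqrt m.$$
Let $A^\sharp=\{V_a\in\mathcal O_a,\ a\in J\}$. On $A_J\cup A^\sharp$, we have $\zeta\le1+\max_a(|V_a|\vee|V'_a|)\lesssim\omega$, because $\zeta^2\le\sqrt m$. On the symmetric difference of these two events, we thus have $|V_a-z_a|\le c\omega^2/\sqrt m$ for some $a$. Within the shell $i\le|\xi|<i+1$, this last condition confines $\xi$ to a slab of width $O((1+i)^4/\sqrt m)$, and the density of $\xi$ is at most $e^{-i^2/2}$. Summing over $i\ge0$ gives
$$\E\left[\omega^5\,\indic\{|V_a-z_a|\le c\omega^2/\sqrt m\}\right]\lesssim1/\sqrt m.$$
Since $|V_0|\lesssim\omega$, and $1\lesssim\omega^4/\zeta^4$ on $A_J\cup A^\sharp$, we obtain
\begin{equation}\label{eq:first}
\big|\proba(A_J)-\proba(A^\sharp)\big|+\left|\frac{\E[S'_k\indic_{A_J}]}{\sqrt{m_k}}-\E[V_0\indic_{A^\sharp}]\right|\lesssim\frac{\E[\omega\indic_{A_J}]}{\sqrt m}+\E[\omega\indic_{A_J\triangle A^\sharp}]\lesssim\frac1{\zeta^4\sqrt m}.
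\end{equation}

\emph{Change of covariance.} Let $\widetilde V_0=\widetilde S_k/\sqrt{m_k}$ and $\widetilde V_a=n(\widetilde T_a-\alpha_a)/\sqrt{m_a}$, taken independent of $V$. The coordinates of $V$ and $\widetilde V$ have the same variances. Replacing $x_a$ by $\alpha_a$ in one indicator changes its covariance with any other indicator by at most $|x_a-\alpha_a|\le\zeta\sqrt{m_a}/n$. With~\eqref{eq:sa}, this shows that
$$\Delta_{aa'}:=\Cov(V_a,V_{a'})-\Cov(\widetilde V_a,\widetilde V_{a'})=O(\zeta/\sqrt m),\qquad a,a'\in J\cup\{0\}.$$
For $0<\varepsilon\le1/2$, let $\chi_a$ be a smooth monotone function equal to $\indic_{\mathcal O_a}$ outside $[z_a-\varepsilon,z_a+\varepsilon]$, so that $\int|\chi'_a|=1$. Let $f(y)$ be either $\prod_{a\in J}\chi_a(y_a)$ or $y_0\prod_{a\in J}\chi_a(y_a)$. With $V^t=\sqrt t\,V+\sqrt{1-t}\,\widetilde V$, Gaussian integration by parts gives the interpolation formula that goes back to \cite{Plackett}:
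$$\E f(V)-\E f(\widetilde V)=\sum\Delta_{aa'}\int_0^1\E[\partial_a\partial_{a'}f(V^t)]\,dt,$$
where the sum runs over the unordered pairs of distinct elements of $J\cup\{0\}$.

Write $V^t$ as a linear function of a standard Gaussian vector $\bar\xi$ of dimension $2d+1$, and let $\bar\omega=1+|\bar\xi|^2$. If a derivative of $f$ is not zero at $V^t$, then $|V^t_a|\ge|z_a|-1/2$ for all $a\in J$, so $\zeta\lesssim\bar\omega$. For distinct $a,a'\in J$, it follows that
$$|\partial_0\partial_af(V^t)|\lesssim\zeta^{-6}\bar\omega^6|\chi'_a(V^t_a)|,\qquad|\partial_a\partial_{a'}f(V^t)|\lesssim\zeta^{-6}\bar\omega^7|\chi'_a(V^t_a)\chi'_{a'}(V^t_{a'})|.$$
Given $V^t_a=y$, the variable $|\bar\xi|^2$ is $y^2$ plus a chi-square variable. Hence $\E[\bar\omega^6|\chi'_a(V^t_a)|]\lesssim1$, and the pair $\{0,a\}$ contributes $O(\zeta^{-5}/\sqrt m)$.

Consider now $a,a'\in J$ with $\Delta_{aa'}\ne0$. For $0<t<1$, the correlation $s=r_{aa'}+t\Delta_{aa'}$ of $V^t_a$ and $V^t_{a'}$ lies in $(-1,1)$, and their joint density is $\varphi_s=e^{-Q_s/2}/(2\pi\sqrt{1-s^2})$. Given their values $(y,y')$, the variable $|\bar\xi|^2$ is $Q_s(y,y')$ plus a chi-square variable. Since $(1+Q_s)^7\varphi_s\lesssim\psi_s$,
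$$\E|\partial_a\partial_{a'}f(V^t)|\lesssim\zeta^{-6}\iint|\chi'_a(y)\chi'_{a'}(y')|\,\psi_s(y,y')\,dy\,dy'.$$
The double integral is at most $(1-s^2)^{-1/2}$, which is integrable in $s$, and it tends to $\psi_s(z_a,z_{a'})$ as $\varepsilon\to0$. After the change of variable from $t$ to $s$, the contribution of $\{a,a'\}$ is thus, in the limit, at most a constant times
$$\zeta^{-6}\int_{-1}^1\psi_s(z_a,z_{a'})\,\indic\{\sqrt m\,|s-r_{aa'}|\le c\zeta\}\,ds\lesssim\zeta^{-4}I_{aa'}.$$
The laws of $V_a$ and $\widetilde V_a$, $a\in J$, have no atoms. So, as $\varepsilon\to0$, $\E f(V)-\E f(\widetilde V)$ tends to $\proba(A^\sharp)-\proba(\widetilde A_J)$ or to $\E[V_0\indic_{A^\sharp}]-\E[\widetilde V_0\indic_{\widetilde A_J}]$. Together with~\eqref{eq:first}, this proves the lemma.
\end{proof}

\subsection{Integration with respect to the copula}

We write $x=(x',x'')$ according to the two halves of $\mathcal A$, and we integrate $x$ with respect to $C\otimes C$. We need three estimates.

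First, each $x_a$ is uniform, and $x_a$ and $x_{a'}$ are independent if $a$ and $a'$ are in different halves. Since $\zeta^{-4}\le(1+|z_a|)^{-2}(1+|z_{a'}|)^{-2}$ for any $a,a'\in J$,
\begin{equation}\label{eq:int1}
\int\zeta^{-4}\,d(C\otimes C)\le\begin{cases}2\sqrt{m_l}/n&\text{if $J$ is contained in the second half,}\\4\sqrt{m_km_l}/n^2&\text{if $J$ meets both halves.}\end{cases}
\end{equation}
Second, $\iint\psi_s=4\pi$ for every $s$. For $a$ and $a'$ in different halves, Fubini's theorem gives
\begin{equation}\label{eq:int2}
\int I_{aa'}\,d(C\otimes C)\le\frac{8\pi}{\sqrt m}\,\frac{\sqrt{m_km_l}}{n^2}.
\end{equation}
Third, for $a$ and $a'$ in the same half, put $\epsilon=m^{-1/2}$ and $\eta=1-|r_{aa'}|+\epsilon\ge\kappa^{-2}$. We have $\psi_s\le(1-|s|)^{-1/2}$. The region $1-|s|\ge\eta/2$ thus contributes $O(\epsilon/\sqrt\eta)$ to $I_{aa'}$. In the complementary region, $\epsilon+|s-r_{aa'}|\ge\eta/2$, so the contribution is $O(\epsilon^2\eta^{-3/2})$. As $\epsilon\le\eta$,
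\begin{equation}\label{eq:int3}
I_{aa'}\lesssim\kappa/\sqrt m.
\end{equation}

Now, the difference $\indic\{x_a\le T_a\}-\indic\{x_a\le\alpha_a\}$ equals $\indic_{A_{\{a\}}}$ if $z_a>0$ and $-\indic_{A_{\{a\}}}$ otherwise. Expanding the product of the indicators $\indic\{x_a\le T_a\}$, we find
\begin{equation}\label{eq:expand}
g_l(x'')=\sum_J\vartheta_J(x)\indic_{A_J},
\end{equation}
where $J$ runs over the nonempty subsets of the second half and the coefficients $\vartheta_J(x)\in\{-1,0,1\}$ are not random. In the same way, $g_k(x')g_l(x'')$ is such a sum over the sets $J$ that meet both halves. The functions $\widetilde g$ have the same expansions, with the same coefficients and with $\widetilde A_J$. We apply Lemma~\ref{lem:orthant} to each term and integrate with~\eqref{eq:int1}--\eqref{eq:int3}. This gives $|\E H_l-\E\widetilde H_l|\lesssim\kappa\sqrt{m_l/m}$ and
$$\big|\E[S'_kH_l]-\E[\widetilde S_k\widetilde H_l]\big|+\big|\E[H_kH_l]-\E[\widetilde H_k\widetilde H_l]\big|\lesssim\kappa\sqrt{\frac{m_km_l}m}=\kappa\sqrt{\bar m}.$$
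The same bounds hold with $k$ and $l$ exchanged. In view of~\eqref{eq:reduced}, this proves~\eqref{eq:goal}. \qed

\section{Proof of Proposition~\ref{pro:sharp}}\label{sec:proofsharp}

\begin{proof}
We keep the notation of Appendix~\ref{sec:proofmain}, with $d=2$, $l=k\le n/2$, $\alpha=\alpha_k$, and $m=m_k\ge16$. For $x\in(0,1)^2$, let $r(x)$ be the correlation of $\indic\{U_{11}\le x_1\}$ and $\indic\{U_{12}\le x_2\}$, and let $r=r(\alpha,\alpha)$.

The event $A^\sharp$ makes sense for every $x$, with standard normal variables $V_a$ of correlation $r(x)$. The bound~\eqref{eq:first} on $|\proba(A_J)-\proba(A^\sharp)|$ remains true for $\zeta\ge m^{1/4}$, since both probabilities are then $O(\zeta^{-6})$. We insert it in~\eqref{eq:expand} and use~\eqref{eq:int1}. The terms in which $J$ is a singleton satisfy $\proba(A^\sharp)=\proba(\widetilde A_J)$. The remaining term, with its sign, differs from $\proba(V_1\ge z_1,V_2\ge z_2)$ by a quantity that does not depend on the correlation $s$ of $V_1$ and $V_2$. The derivative of this probability with respect to $s$ is $\varphi_s(z_1,z_2)$ \citep{Plackett}. Hence
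\begin{equation}\label{eq:gap}
\E G_k-\E X_k=n\int\left(\int_{r(x)}^r\varphi_s(z_1,z_2)\,ds\right)dC(x)+O(1).
\end{equation}

Let $C_0$ be the copula that spreads the mass $\alpha$ uniformly on $[0,\alpha]^2$ and the mass $1-\alpha$ uniformly on $[\alpha,1]^2$. For $0\le\eta\le1/2$, take
$$C(x)=\eta\,x_1x_2+\frac{1-\eta}2\big(\min(x_1,x_2)+C_0(x)\big).$$
Then $r(x)$ is $1-\eta$ times the corresponding correlation for $\eta=0$. So $r(x)\le1-\eta=r$, the inner integral in~\eqref{eq:gap} is nonnegative, and $\kappa_k=(\eta+m^{-1/2})^{-1/2}$.

Consider the points $x=(t,t)$ with $\sqrt m\le n(\alpha-t)\le2\sqrt m$. Their total mass is at least $\sqrt m/(4n)$. At these points, since $k\le2m$,
$$r-r(x)=(1-\eta)\frac{\alpha-t}{2\alpha(1-t)}\ge\frac1{8\sqrt m}.$$
For $r-1/(8\sqrt m)\le s<r$ and $|z|\le2$, we have $\varphi_s(z,z)=e^{-z^2/(1+s)}/(2\pi\sqrt{1-s^2})\gtrsim\kappa_k$. Thus~\eqref{eq:gap} gives $\E G_k-\E X_k\ge c\kappa_k-O(1)$. If $\eta_0$ is small enough and $k_0$ large enough, this is at least $c\kappa_k/2$.

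For this copula, regard the right side of~\eqref{eq:diff} as an affine function of $b(\alpha_k)$. Its slope is at least $c\kappa_k/k$ in absolute value. At one of the two points $\beta'\in\{\beta,2\beta\}$, the function is therefore at least $c\kappa_k\beta/(2k)$ in absolute value. The number $\lambda=\delta(\alpha)/\alpha-\beta'$ is in $[0,1]$, because $\delta(\alpha)/\alpha\ge1/2$.

It remains to give the copula the lower TDC $\lambda$. Let $C^\varepsilon$ be the ordinal sum that places a rescaled copy of $\lambda\min(x_1,x_2)+(1-\lambda)x_1x_2$ on $[0,\varepsilon]^2$ and a rescaled copy of $C$ on $[\varepsilon,1]^2$. Its lower TDC is $\lambda$, and $C^\varepsilon\to C$ uniformly as $\varepsilon\to0$. For fixed $n$ and $k$, the law of the ranks converges, since ties have probability zero under $C$. So do $\delta(\alpha)$, $\kappa_k$, $\E G_k$, and $\E G_k^2$. As $\beta\ge k^{-1/2}$, the copula $C^\varepsilon$ has the required properties for small $\varepsilon$.
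\end{proof}

\section{Proof of Proposition~\ref{pro:smooth}}\label{sec:proofsmooth}

\begin{proof}
Let $L=\sqrt n\,(B_0(\alpha)-\sum_jh_jB_j(\alpha))$. It is centered, with variance $n\sigma^2(\alpha)\lesssim k$, since $0\le h_j\le1$.

(i) By~\eqref{eq:lip}, the assumed inequality extends to all $u\in\mathbb R^d$, with $K+c$ in place of $K$. As $\Var B_j(\alpha)\le\alpha$, we get $\|G_k-L\|_2\lesssim1+K$. With~\eqref{eq:L2}, this gives $|\E G_k|\lesssim1+K$ and $|\E G_k^2-n\sigma^2(\alpha)|\lesssim(1+K)\sqrt k$. The bound then follows from~\eqref{eq:mse}.

For the Clayton copula $C=(u_1^{-\theta}+u_2^{-\theta}-1)^{-1/\theta}$, we have $\partial_jC=(C/u_j)^{1+\theta}$, so
$$\partial_1^2C=\frac{1+\theta}{u_1}\Big(\frac C{u_1}\Big)^\theta\Big(\partial_1C-\frac C{u_1}\Big),\qquad\partial_1\partial_2C=\frac{1+\theta}{u_1}\Big(\frac C{u_1}\Big)^\theta\partial_2C.$$
All the second derivatives are thus bounded by $2(1+\theta)/\alpha$ on $[\alpha/2,3\alpha/2]^2$, and $K=2(1+\theta)$ is admissible. Moreover, $r_k\le\delta(\alpha)/\alpha\le(2-2^{-\theta})^{-1/\theta}<1$.

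(ii) By dominated convergence, $\|G_k-L\|_2=o(\sqrt n)$. By~\eqref{eq:goal}, $\E X_k^2=\E G_k^2+O(n^{3/4})$. This proves the first limit.

Let $T_j$ be the $k$-th smallest of $U_{2j},\dots,U_{nj}$. All the ranks of $U_1$ are at most $k$ if and only if $U_1\le T$, so $\E[\widehat\delta_n(\alpha)]=\E[C(T)]$. We have exactly $\E T_j=\alpha$. By the central limit theorem for sample quantiles, $\sqrt n(T-\alpha\one)$ converges in law to $-(B_j(\alpha))_{1\le j\le d}$, and its fourth moments are bounded. The remainder of the second-order Taylor expansion of $C$ is $o(|u-\alpha\one|^2)$ near $\alpha\one$, and it is bounded by a multiple of $|u-\alpha\one|^2$ everywhere. Hence
$$\E X_k\to\frac12\sum_{j,j'}\partial_j\partial_{j'}C(\alpha\one)\Cov(B_j(\alpha),B_{j'}(\alpha)).$$
We conclude with $n(\MSE_n(k)-b(\alpha)^2)=\E X_k^2/(n\alpha^2)+2b(\alpha)\E X_k/\alpha$.
\end{proof}

\section{Proof of Theorems~\ref{th:upper} and~\ref{th:average}}\label{sec:proofother}

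\begin{proof}
The estimation errors are respectively $X_k/(n-k)+b_U(\alpha_k)$ and $\sum_kw_kX_k/k+b_w$. Their Gaussian counterparts are obtained by replacing each $X_k$ by $G_k$. We expand the squares and apply~\eqref{eq:goal}, enlarging $c_d$ if necessary. In the first case, we use $m_k\le n-k$. In the second one, we use $\sqrt{m_k\vee m_l}/(kl)\le1/(k\sqrt l)+1/(l\sqrt k)$.
\end{proof}

\section{Proof of Theorem~\ref{th:tail}}\label{sec:prooftail}

From now on, constants may depend on $C$, and we write $\lambda=\lambda_L$.

\begin{proof}
The function $\Lambda$ is Lipschitz, homogeneous of degree 1, and 2-increasing. We first recall why $f(x)=\Lambda(x,1)$ is concave. For $s>1$, the increment of $\Lambda$ on $[x,sx]\times[1,s]$ is nonnegative, that is $(1+s)f(x)\ge f(sx)+sf(x/s)$. Every chord of the continuous function $f$ is thus below the graph at one interior point, which implies concavity. The same holds for $\Lambda(1,\cdot)$, so $\Lambda_1$ and $\Lambda_2$ exist. The left derivative of $f(x)=x\Lambda(1,1/x)$ at 1 is $\lambda-\Lambda_2$, whence $\gamma\ge0$. Factoring out $1+\min(y_1,y_2)$ by homogeneity, we get, as $y\to0$,
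\begin{equation}\label{eq:direc}
\Lambda(1+y_1,1+y_2)=\lambda+\Lambda_1y_1+\Lambda_2y_2+\gamma\min(y_1,y_2)+o(|y|).
\end{equation}

Write $\alpha=\alpha_k$ and $b=b(\alpha)$. The covariance matrix of $W^{(n)}=(B_0(\alpha),B_1(\alpha),B_2(\alpha))/\sqrt\alpha$ converges to that of a centered Gaussian vector $W$ with $\Var W_1=\Var W_2=1$ and all other entries equal to $\lambda$. We realize all these vectors as the square root of their covariance matrix times the same standard Gaussian vector $\xi$, so that $W^{(n)}\to W$ pointwise. We have
$$\frac{Y_k}\alpha=\frac1\alpha\,C\left(\alpha\Big(1-\frac{W^{(n)}_1}{\sqrt k}\Big),\alpha\Big(1-\frac{W^{(n)}_2}{\sqrt k}\Big)\right)+\frac{W^{(n)}_0}{\sqrt k}.$$
Let $Z=W_0-\Lambda_1W_1-\Lambda_2W_2-\gamma\max(W_1,W_2)$. By (A) and~\eqref{eq:direc},
$$\frac{Y_k/\alpha-\lambda-b-Z/\sqrt k}{|b|+1/\sqrt k}\longrightarrow0$$
for each $\xi$. By~\eqref{eq:lip}, this ratio is $O(|\xi|)$, so it also tends to zero in $L^2$. The remainder in~\eqref{eq:mse} is $O(k^{-1/4}(b^2+1/k))$. Therefore
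$$\MSE_n(k)=\E\left[(b+Z/\sqrt k)^2\right]+o(b^2+1/k).$$

Put $\bar\Lambda_j=\Lambda_j+\gamma/2$, so that $\bar\Lambda_1+\bar\Lambda_2=\lambda$ and
$$Z=\big(W_0-\bar\Lambda_1W_1-\bar\Lambda_2W_2\big)-\frac\gamma2|W_1-W_2|.$$
The two terms are uncorrelated, because the first is odd in $W$ and the second is even. The first has variance $(1-\lambda)(\lambda-2\bar\Lambda_1\bar\Lambda_2)\ge(1-\lambda)(\lambda-\lambda^2/2)>0$, and $\Var(W_1-W_2)=2(1-\lambda)$. It follows that $\E Z=-\mu$, that $\E Z^2=(1-\lambda)(\lambda-2\bar\Lambda_1\bar\Lambda_2+\gamma^2/2)=v$, and that $v>\mu^2$. The last inequality shows that $\E[(b+Z/\sqrt k)^2]\gtrsim b^2+1/k$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:oracle}}\label{sec:prooforacle}

\begin{proof}
We write $\widehat\lambda_k=\widehat\lambda_{L,n}(\alpha_k)$ and $p=2/(2\rho+1)<2$. By (B), $|b|$ is regularly varying at 0 with index $\rho$. We use the uniform convergence theorem and Potter's bounds \citep[Theorems 1.5.2 and 1.5.6]{BGT}. The first says that $b(xt)/b(t)\to x^\rho$ uniformly for $x>0$ in a bounded set. The second implies that $b(xt)/b(t)\ge x^{\rho/2}/2$ when $x\ge1$ and $xt$ is small.

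For large $n$, let $t_n$ be the smallest $t>0$ with $\sqrt t\,|b(t)|=n^{-1/2}$, and let $k^\circ=nt_n=b(t_n)^{-2}$. Then $t_n\to0$, $k^\circ\to\infty$, and $|\ln t_n|\sim\ln n/(2\rho+1)$.

\emph{Location of $k^\star$.} If $k/k^\circ\to x\in(0,\infty)$, Theorem~\ref{th:tail} gives
$$k^\circ\MSE_n(k)\to F(x)=\frac vx-2\varsigma\mu\,x^{\rho-1/2}+x^{2\rho}>0.$$
With $y=x^{1/p}$, the quantity $x^2F'(x)$ is the left side of~\eqref{eq:root}. So $F$ has the unique minimizer $(y^\star)^p$.

Any sequence of thresholds $k\le\bar\alpha n$ for which $k/k^\circ$ tends to 0 or to infinity has a subsequence of one of the following three types. In each case, $k^\circ\MSE_n(k)\to\infty$.
\begin{itemize}
\item The threshold $k$ is constant. With a probability tending to $\lambda^ke^{\lambda-2}/k!$, exactly $k$ observations lie in $[0,1/n]^2$ and no other one has a coordinate below $1/n$. On this event, $\widehat\lambda_k=1\ne\lambda$.
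\item The ratio $k/n$ tends to some $\alpha\in(0,\bar\alpha]$. Then $\MSE_n(k)\to b(\alpha)^2>0$ by~\eqref{eq:L2}.
\item We have $k\to\infty$ and $k/n\to0$. Then $k^\circ\MSE_n(k)\gtrsim k^\circ/k+b(\alpha_k)^2/b(t_n)^2\to\infty$, by Theorem~\ref{th:tail} and Potter's bounds.
\end{itemize}
Consequently, $k^\star\sim(y^\star)^pk^\circ$, $\sqrt{k^\star}\,|b(k^\star/n)|\to y^\star$, and $k^\star\MSE_n(k^\star)$ has a positive finite limit.

\emph{Location of $\widehat k$.} Let $\mathcal E_n$ be the event that
$$n\left|\widehat C_n(i/n,j/n)-C(i/n,j/n)\right|\le c\sqrt{(i\vee j)\ln n}\qquad\text{for all }i,j\in\llbracket1,n\rrbracket.$$
If $i\vee j\le\ln n$ and $c\ge1$, this inequality always holds, as the left side is at most $i\vee j$. Otherwise, we apply Bernstein's inequality to the three terms of~\eqref{eq:crude}, whose variances are at most $i\vee j$. For $c$ large enough, a union bound gives $\proba(\mathcal E_n^c)\lesssim n^{-2}$.

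The following estimates hold uniformly on $\mathcal E_n$. For $k\le k^\circ$, we have $D(k)=O(\sqrt{\ln n})$. For $k^\circ\le k\le k^\circ|\ln t_n|^4/2$, a range on which $k/n\to0$, condition (B) gives uniformly in $k$
$$D(k)=\varsigma(2^\rho-1)(k/k^\circ)^{1/p}(1+o(1))+O(\sqrt{\ln n}).$$
Since $2p<4$, both levels $\ln n$ and $(\ln n)^2$ are crossed in this range, and
$$K_i\sim k^\circ\left(\frac{(\ln n)^i}{2^\rho-1}\right)^p,\qquad i=1,2.$$
Hence $\widehat p\to p$, $\widehat\rho\to\rho$, $\widehat\varsigma=\varsigma$ for large $n$, and $K_1^2/K_2\sim k^\circ(2^\rho-1)^{-p}$. We also have $\widehat\lambda_q\to\lambda$. With $h=q'/q\sim1/\ln n$, condition (A) shows that the estimator of $\Lambda_1$ equals
$$\frac{\Lambda(1+h,1)-\lambda}h+O\left(\frac{|b(\alpha_q)|+\sqrt{(\ln n)/q}}h\right).$$
It tends to $\Lambda_1$, because $|b(\alpha_q)|=n^{-\rho/2+o(1)}$. The same holds for $\Lambda_2$, so $\widehat y\to y^\star$. There is thus a deterministic sequence $\varepsilon_n\to0$ such that, for large $n$,
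$$\widehat k\in\mathcal K_n=\{k:|k/k^\star-1|\le\varepsilon_n\}\qquad\text{on }\mathcal E_n.$$
The Borel--Cantelli lemma gives $\widehat k/k^\star\to1$ almost surely. We may assume $\varepsilon_n\ge(k^\star)^{-1/4}$.

\emph{Effect of the random threshold.} Let $\Omega_n=\sqrt{k^\star}\max_{k\in\mathcal K_n}|\widehat\lambda_k-\widehat\lambda_{k^\star}|$. The estimators take values in $[0,1]$, so
$$k^\star\,\E\left[(\widehat\lambda_{\widehat k}-\widehat\lambda_{k^\star})^2\right]\le\E\Omega_n^2+k^\star\proba(\mathcal E_n^c).$$
By the triangle inequality in $L^2$, it suffices to prove that $\E\Omega_n^2\to0$.

Put $\alpha=k^\star/n$ and $I=[\alpha(1-2\varepsilon_n),\alpha(1+2\varepsilon_n)]$. Let $R_n$ be the sum of the oscillations of $\nu$ on $I^2$ and of $\nu_1$ and $\nu_2$ on $I$. We use the maximal inequality of \citet[Theorem 2.14.1]{VW}: for a Vapnik--Chervonenkis class of subsets of a set of probability $P$, the largest centered count has a second moment $O(nP)$, with a constant depending only on the index of the class. We apply it to the sets $\{u'\le u\}\setminus\{u'\le(\min I)\one\}$, $u\in I^2$, which all lie in a set of probability at most $8\varepsilon_n\alpha$, and to their marginal analogues. This gives $\E R_n^2\lesssim\varepsilon_nk^\star$.

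By~\eqref{eq:crude}, and since $b(\alpha_k)=O(1/\sqrt{k^\star})$ uniformly on $\mathcal K_n$,
$$\Omega_n\lesssim1+\frac{|\nu(\alpha\one)|+|\nu_1(\alpha)|+|\nu_2(\alpha)|+R_n}{\sqrt{k^\star}}.$$
The three normalized binomial terms have bounded fourth moments and the last term tends to zero in $L^2$. So $\Omega_n^2$ is uniformly integrable, and we only have to show that $\Omega_n\to0$ in probability.

Let $u^k_j$ be the $k$-th smallest of $U_{1j},\dots,U_{nj}$. We have exactly
$$\frac{u^k_j}{\alpha_k}=1-\frac{\nu_j(u^k_j)}k,\qquad\widehat\lambda_k=\frac{\nu(u^k)}k+\frac{C(u^k)}{\alpha_k}.$$
Since $\varepsilon_nk^\star\ge(k^\star)^{3/4}$, Chebyshev's inequality at the two ends of $I$ shows that, with probability tending to 1, $u^k\in I^2$ for all $k\in\mathcal K_n$. We now use $R_n=o_{\proba}(\sqrt{k^\star})$, condition (A), the Lipschitz continuity of $\Lambda$, and $b(\alpha_k)\sim b(\alpha)$. Uniformly in $k\in\mathcal K_n$, they give
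$$\widehat\lambda_k=\frac{\nu(\alpha\one)}{k^\star}+\Lambda\left(1-\frac{\nu_1(\alpha)}{k^\star},1-\frac{\nu_2(\alpha)}{k^\star}\right)+b(\alpha)+o_{\proba}\left(\frac1{\sqrt{k^\star}}\right).$$
The first three terms do not depend on $k$, so $\Omega_n\to0$ in probability.
\end{proof}

\end{document}
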